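\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Adv}{\mathsf{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sch}{\mathsf{s}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\RR}{\boldsymbol{Z}}
\newcommand{\UU}{\boldsymbol{U}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Amplitude maximization, hook tableaux, and a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For integers $t \ge n > 0$, consider the largest amplitude $|x_t|$ of a complex solution to a homogeneous linear difference equation of order $n$ with constant coefficients, when the characteristic roots and the initial values range over two origin-centered polydiscs.
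Ostrovskii and Shcherbakov showed that it is attained with cophase roots of maximal moduli, and expressed it through hook Schur polynomials.
We give a short self-contained proof of their theorem in full generality.
One telescoping sum turns the equation into a triangular system whose coefficients are the roots themselves. Iterating this system lists the hook tableaux, each once, and the triangle inequality finishes the proof.
We use no interpolation, contour integrals, determinants, or identities for Schur functions, and multiple roots need no separate treatment.
The same argument gives a sharp bound for equations composed of bounded time-varying first-order factors and driven by bounded noise.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Write $\Adv$ for the shift $(\Adv x)_t = x_{t+1}$ on complex sequences $x = (x_0,x_1,\dots)$. Given $z_1,\dots,z_n \in \C$, the difference equation
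\begin{equation}
\label{eq:recurrence}
f(\Adv)\,x = 0, \qquad f(z) = (z-z_1)\cdots(z-z_n),
\end{equation}
has exactly one solution for each choice of the initial values $x_0,\dots,x_{n-1}$.
If all the roots lie inside the unit circle, this solution tends to zero, but it may grow very large first.
Polyak, Shcherbakov and Smirnov~\cite[Sec.~2.3]{PSS} conjectured that for roots in a disc of radius $r<1$ and initial values in the unit cube, the worst case is $f(z) = (z-r)^n$ with alternating initial values.
Ostrovskii and Shcherbakov~\cite{OS} proved this by answering a more general question:
\begin{quote}
{\em How large can $|x_t|$ be, if all one knows is a bound on the modulus of each root and a bound on the modulus of each initial value?}
\end{quote}
We keep their notation. For $\RR,\UU \subseteq \C^n$, put
\begin{align*}
M_t(f|\UU) &:= \sup\{\,|x_t| :\; f(\Adv)x = 0,\;\; (x_0,\dots,x_{n-1}) \in \UU\,\},\\
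\sM_t(\RR|\UU) &:= \sup\big\{\, M_t\big(\textstyle\prod_{j=1}^n (z-z_j)\,\big|\,\UU\big) :\; (z_1,\dots,z_n) \in \RR \,\big\}.
\end{align*}
Let $\D_n(r_1,\dots,r_n)$ be the polydisc $\{|z_1| \le r_1, \dots, |z_n| \le r_n\}$, and let $\sch_{(a|b)}$ be the Schur polynomial of the hook $(a+1,1^b)$, written out in~\eqref{eq:hook} below.

\begin{theorem}[{\cite[Theorem~1]{OS}}]
\label{th:main}
For all integers $t \ge n > 0$, all radii $r_1,\dots,r_n \ge 0$ and $w_1,\dots,w_n \ge 0$, and all $\theta \in \R$,
\begin{equation}
\label{eq:main}
\begin{aligned}
\sM_t\big(\D_n(r_1,\dots,r_n)\,\big|\,\D_n(w_1,\dots,w_n)\big)
&= M_t\big(\textstyle\prod_{j=1}^n (z-r_je^{i\theta})\,\big|\,\D_n(w_1,\dots,w_n)\big)\\
&= \sum_{k=1}^n w_k\, \sch_{(t-n|n-k)}(r_1,\dots,r_n).
\end{aligned}
\end{equation}
This value is attained with the roots $z_j = r_je^{i\theta}$ and the initial values $x_{k-1} = -w_k e^{i(\pi-\theta)(n-k+1)}$, where $1 \le j,k \le n$.
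\end{theorem}

The difficulty is to show that the coefficient of each initial value in $x_t$, as a polynomial in the roots, has all its monomials of one sign.
In~\cite{OS}, this coefficient is found by Lagrange interpolation and contour integration. It comes out as an alternating sum, which is then recognized as a Schur polynomial with the help of the Pieri rule.

The resulting formula for $x_t$, Proposition~\ref{prop:expansion} below, is older than~\cite{OS}.
Pt\'ak~\cite{Ptak78} and Dost\'al~\cite{Dostal} expressed the entries of the powers of a companion matrix through the roots, and Dost\'al applied his formulas to bound the norms of matrix powers. The sign property goes back to Pt\'ak's work on critical exponents~\cite{Ptak68}, where its proof is credited to Knichal.
The form with hook Schur polynomials is recorded by MacHenry and Wong~\cite[Theorem~3.1]{MW}, who refer to Lascoux and his students; see also~\cite{CL,HM}.\footnote{Our description of~\cite{Ptak78,Dostal} follows their abstracts, and~\cite{Ptak68,CL,HM} are cited from memory. We have not compared the proofs in these five papers with ours. No result from the literature is used in our proofs.}

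\subsection*{Contributions and outline of the paper}
Our contribution is a derivation of this formula in which no alternating sum has to be resolved.
We apply the first-order factors of $f$ to $x$ one at a time, as in the textbook cascade form of a recursive filter~\cite{OppSch}.
The observation that makes this useful is that the intermediate sequences obey a triangular system whose nonzero entries are the roots, all with a plus sign, and that iterating it produces the very sum that defines $\sch_{(a|b)}$.
Section~\ref{sec:background} recalls this definition.
Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{th:main}, followed by a comparison with other routes.
Section~\ref{sec:varying}, which is not needed for Theorem~\ref{th:main}, carries the argument over to time-varying factors and bounded noise.

\subsection*{Notation}
We write $[n] = \{1,\dots,n\}$ and $z_{1:n} = (z_1,\dots,z_n)$. For $C \subseteq [n]$, we put $z_C := \prod_{c \in C} z_c$, with $z_\varnothing = 1$.
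The elementary and complete homogeneous symmetric polynomials of degree $d$ are $\se_d$ and $\sh_d$. They do not appear in the proof of Theorem~\ref{th:main}.

\section{Background on hook Schur polynomials}
\label{sec:background}

Only the definition is needed. The Schur polynomial of a given shape is the sum, over the semistandard tableaux of that shape with entries in $[n]$, of the product of the variables indexed by the entries~\cite[Sec.~7.10]{Stanley}.
A tableau of the hook shape $(a|b) = (a+1,1^b)$ consists of a row $j_0 \le \dots \le j_a$ and a set $C$ of $b$ entries, all larger than $j_0$, placed in increasing order below the corner $j_0$. Thus
\begin{equation}
\label{eq:hook}
\sch_{(a|b)}(z_{1:n}) := \sum_{1 \le j_0 \le \dots \le j_a \le n} z_{j_0}\cdots z_{j_a} \sum_{\substack{C \subseteq \{j_0+1,\dots,n\}\\ |C| = b}} z_C .
\end{equation}
This is a sum of monomials of degree $a+b+1$, each taken with a plus sign.

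\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

We first express $x_t$ through the initial values.

\begin{proposition}
\label{prop:expansion}
For any $z_{1:n} \in \C^n$ and $t \ge n$, every solution to~\eqref{eq:recurrence} satisfies
\begin{equation}
\label{eq:expansion}
x_t = \sum_{k \in [n]} (-1)^{n-k}\, \sch_{(t-n|n-k)}(z_{1:n})\, x_{k-1}.
\end{equation}
\end{proposition}

\begin{proof}
For $0 \le j \le n$ and $\tau \ge n-j$, put
\begin{equation}
\label{eq:y}
y_j(\tau) := \sum_{C \subseteq \{j+1,\dots,n\}} (-1)^{|C|}\, z_C\, x_{\tau-|C|}.
\end{equation}
Then $y_n(\tau) = x_\tau$, and equation~\eqref{eq:recurrence}, with $f$ multiplied out, says that $y_0(\tau) = 0$ for $\tau \ge n$.
For $j \in [n]$, separating the sets $C$ that contain $j$ in the sum for $y_{j-1}(\tau)$ gives
\[
y_j(\tau) - y_{j-1}(\tau) = z_j\, y_j(\tau-1).
\]
These differences telescope:
\begin{equation}
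\label{eq:triangular}
y_j(\tau) = z_1\, y_1(\tau-1) + \dots + z_j\, y_j(\tau-1), \qquad j \in [n],\;\; \tau \ge n.
\end{equation}
Let $a = t-n$. Starting from $x_t = y_n(t)$ and applying~\eqref{eq:triangular} at the times $\tau = t, t-1, \dots, n$, we get
\begin{equation}
\label{eq:iterated}
x_t = \sum_{1 \le j_0 \le \dots \le j_a \le n} z_{j_0}\cdots z_{j_a}\; y_{j_0}(n-1).
\end{equation}
Now substitute~\eqref{eq:y} for $y_{j_0}(n-1)$. The terms containing $x_{k-1}$ are those with $|C| = n-k$, and by~\eqref{eq:hook} they add up to $(-1)^{n-k}\sch_{(a|n-k)}(z_{1:n})\,x_{k-1}$.
\end{proof}

To deduce Theorem~\ref{th:main}, let $|z_j| \le r_j$ and $|x_{k-1}| \le w_k$ for all $j,k \in [n]$. The triangle inequality, applied to~\eqref{eq:expansion} and~\eqref{eq:hook}, gives
\[
|x_t| \le \sum_{k \in [n]} w_k\, \sch_{(t-n|n-k)}(r_{1:n}).
\]
Now take $z_j = r_je^{i\theta}$ and $x_{k-1} = -w_ke^{i(\pi-\theta)(n-k+1)} = (-1)^{n-k}w_ke^{-i\theta(n-k+1)}$.
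Since $\sch_{(t-n|n-k)}$ is homogeneous of degree $t-k+1$, the $k$th term of~\eqref{eq:expansion} equals $e^{i\theta(t-n)}\,w_k\,\sch_{(t-n|n-k)}(r_{1:n})$.
The phase does not depend on $k$, so the bound is attained. This proves both equalities in~\eqref{eq:main} and the last claim of the theorem. \qed

\begin{remark}
The symmetry of the sum~\eqref{eq:hook} was not used. It follows, for $0 \le b < n$, from Proposition~\ref{prop:expansion}, because the coefficient of $x_{k-1}$ in $x_t$ depends only on $f$.
In particular, no outside result is needed to match~\eqref{eq:hook} with the definition in~\cite[Sec.~3]{OS}, where the same tableaux are grouped by Kostka numbers into symmetric monomials.
\end{remark}

\begin{remark}
If all $z_j = r \ge 0$ and $x_{k-1} = (-1)^{n-k}$, then $y_j(n-1) = (1+r)^{n-j}$, and there are $\binom{t-j}{t-n}$ rows in~\eqref{eq:iterated} with $j_0 = j$. So the maximum with uniform bounds, computed in a different form in~\cite[Sec.~2.2]{OS}, is
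\[
\sM_t\big(\D_n(r,\dots,r)\,\big|\,\D_n(1,\dots,1)\big) = r^{t-n+1}\sum_{j \in [n]} \binom{t-j}{t-n}(1+r)^{n-j}.
\]
\end{remark}

\subsection{Discussion}
The other routes to~\eqref{eq:expansion} that we know have two stages. They first produce a signed expression for the coefficient, and then need a separate argument to show that its negative terms cancel.
\begin{enumerate}
\item The proof in~\cite{OS} assumes distinct roots, passes to interpolation, and evaluates contour integrals to reach $\sum_{j}(-1)^j\sh_{a-j}\se_{b+j+1}$. It then invokes the Pieri rule, and treats multiple roots by continuity.
One can reach the same sum by generating functions, or evaluate it monomial by monomial through an alternating binomial identity, but the cancellation still has to be proved.
\item Cramer's rule for the Vandermonde system quickly gives a ratio of two alternants when the roots are distinct. The sign property then rests on the theorem that this ratio is a sum over tableaux~\cite[Theorem~7.15.1]{Stanley}, which contains the difficulty.
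\item Induction on $t$ with the companion matrix, as indicated in~\cite{MW}, leads to $\sh_{a+1}\se_{b+1} - \sch_{(a|b+1)}$. Identifying this with $\sch_{(a+1|b)}$ is again the Pieri rule.
\end{enumerate}
In the proof above the second stage is absent: the terms of~\eqref{eq:iterated}, once~\eqref{eq:y} is substituted, are the tableaux themselves.

This also explains a loss observed in~\cite[Secs.~2.4--2.5]{OS}, where the triangle inequality is applied step by step to the companion recursion and gives a bound that is too large by a factor exponential in $t$.
For positive roots, the coefficients of $f$ alternate in sign, whereas those of~\eqref{eq:triangular} are all positive. In the variables $y_j$, the same step-by-step estimate is sharp.

\section{Application to time-varying equations}
\label{sec:varying}

The step-by-step estimate does not need the factors to be constant or the equation to be homogeneous.
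Let complex numbers $z_j(\tau)$ be given for $j \in [n]$ and $\tau \ge 1$. For a sequence $x$, put $y_n(\tau) := x_\tau$ and, successively for $j = n,\dots,1$,
\begin{equation}
\label{eq:cascade}
y_{j-1}(\tau) := y_j(\tau) - z_j(\tau)\,y_j(\tau-1), \qquad \tau \ge n-j+1.
\end{equation}
Given a complex noise sequence $v$, consider the equation
\begin{equation}
\label{eq:varying}
y_0(\tau) = v_\tau, \qquad \tau \ge n.
\end{equation}
It determines $x$ from $x_0,\dots,x_{n-1}$, and it reduces to~\eqref{eq:recurrence} when $z_j(\cdot) \equiv z_j$ and $v \equiv 0$.
Note that the $z_j(\tau)$ are the coefficients of the factors. In general, they are not the characteristic roots of the equation frozen at time $\tau$.

\begin{proposition}
\label{prop:varying}
Suppose that $|z_j(\tau)| \le r_j$, $|v_\tau| \le \varepsilon$ and $|x_{k-1}| \le w_k$ for all $j,k \in [n]$ and all $\tau$. Then for $t \ge n$, the solution to~\eqref{eq:varying} satisfies
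\[
|x_t| \le \sum_{k \in [n]} w_k\,\sch_{(t-n|n-k)}(r_{1:n}) + \varepsilon\sum_{d=0}^{t-n}\sh_d(r_{1:n}).
\]
Equality holds for $z_j(\cdot) \equiv r_j$, $v \equiv \varepsilon$ and $x_{k-1} = (-1)^{n-k}w_k$.
\end{proposition}

\begin{proof}
Let $Y_j$ be the sequences $y_j$ for the data in the last sentence of the statement.
Unrolling~\eqref{eq:cascade} writes $y_j(n-1)$, for $j \in [n]$, as a sum over $C \subseteq \{j+1,\dots,n\}$. The term of $C$ is $(-1)^{|C|}x_{n-1-|C|}$ times one value of $z_c(\cdot)$ for each $c \in C$. Hence
\[
|y_j(n-1)| \le \sum_{C \subseteq \{j+1,\dots,n\}} r_C\, w_{n-|C|} = Y_j(n-1).
\]
Telescoping~\eqref{eq:cascade} gives, for $j \in [n]$ and $\tau \ge n$,
\[
y_j(\tau) = v_\tau + \sum_{\ell \in [j]} z_\ell(\tau)\,y_\ell(\tau-1),
\qquad
Y_j(\tau) = \varepsilon + \sum_{\ell \in [j]} r_\ell\, Y_\ell(\tau-1).
\]
By induction, $|y_j(\tau)| \le Y_j(\tau)$ for all $\tau \ge n-1$. In particular, $|x_t| \le Y_n(t)$.
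Finally, iterate the recursion for $Y_n(t)$ as in~\eqref{eq:iterated}. The values $Y_j(n-1)$ contribute the first sum in the statement, by~\eqref{eq:hook}. For $0 \le d \le t-n$, the term $\varepsilon$ entering at time $t-d$ is multiplied by $\sum_{j_1 \le \dots \le j_d} r_{j_1}\cdots r_{j_d} = \sh_d(r_{1:n})$, which gives the second sum.
\end{proof}

\begin{remark}
The case of constant equal roots in $(0,1)$, with real noise and initial values in the unit cube, was obtained in~\cite[Theorem~2.3]{PSS}.
\end{remark}

\end{document}
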